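# A Sharp Threshold for Data-Driven Output Feedback Based on the Parameterized Observer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin and Huang compute output feedback laws for an unknown discrete-time plant with $n$ states, $m$ inputs and $p$ outputs. They run $k$ experiments and wait $T_0$ steps in each for an observer error to become negligible. For noise-free data, we determine exactly when this procedure is correct. Let $d$ be the number of observer modes that survive the wait, so that $d=n$ if no observer pole is zero. We show that their stabilization inequality gives only stabilizing gains, for all observable plants and all experiments, if and only if $d\min(k,p)\le n(p-1)$. Below this threshold it is never feasible. In particular, $p-1$ experiments that pass the rank test give exact designs without any waiting. With $k\ge p$ and $d=n$, no waiting time is sufficient. For every controllable and observable plant and almost all sufficiently long experiments, the LQR program then returns the zero gain. If the plant has two independent outputs, shorter data can fit the model exactly and still yield only destabilizing gains, however small the observer error is. Finally, adding $p-1$ simulated experiments removes the wait, and for controllable plants one generic record of $n(m+2)$ samples suffices.

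## I. Introduction

Direct data-driven control computes a feedback law from measurements without first identifying the plant. For input and state data, [2] expressed stabilization and the linear-quadratic regulator (LQR) through linear matrix inequalities (LMIs), and [3] characterized the data from which such laws can be obtained.

When only outputs are measured, the state is commonly replaced by filtered inputs and outputs [4]. Along this line, [1] obtained an ancillary system of dimension $n(m+p)$ with a known input matrix, and derived stabilizing, deadbeat and LQR designs from its data. These designs require that the filtered data have full row rank and satisfy the equation of the ancillary system. To secure the second requirement, [1] discards the first $T_0$ samples of each experiment, with $T_0$ determined by a tolerance on the observer error.

Both requirements have been studied. For multi-output plants, [5] showed that stacked input and output samples are in general rank deficient, and [6] found, in continuous time, that the filtered signals have only $n(m+1)$ independent components. The remedies are to select components [5], [6], to use a smaller filter [7], or to attach an artificial system to the plant [8]. The observer error is handled in [9] and [10] by enlarging the model. Moreover, [11] showed that arbitrarily small noise can make a direct LQR program for state data return the zero gain.

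In this paper, we show that the two requirements are governed by the same transient. The directions missing from the data can be supplied only by the transient that the wait is meant to remove. This leads to the following contributions.

1. We find all combinations of the number of experiments, the observer polynomial and the waiting time for which the LMI of [1] is correct for every observable plant (Theorem 6). In particular, if $p-1$ experiments pass the rank test, the unmodified designs are exact even for $T_0=0$ (Theorems 2 and 3).
2. We show that, above the threshold, a small observer error does not make the designs approximately correct. For controllable plants and $d=n$, long generic experiments give the zero gain (Theorem 4). If also $\operatorname{rank}C\ge2$, short experiments can give arbitrarily unstable closed loops (Theorem 5). Unlike in [11], no noise is present.
3. We give a way of forming the data that makes the same designs exact for any number of measured records, whenever the rank test is passed (Theorem 7).

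Section II recalls the designs and formulates the problems. Section III describes the transient. Sections IV and V treat the two sides of the threshold, and Section VI removes the waiting time. Section VII concludes the paper.

**Notation.** $\sigma$ is the shift, $(\sigma f)(t)=f(t+1)$, and $\mathbf e_i$ is the $i$th unit vector. $\rho(\cdot)$ is the spectral radius, and a matrix is stable if its spectral radius is less than one. $X^\dagger$ denotes any right inverse of $X$. "Almost all" refers to Lebesgue measure.

## II. Preliminaries and Problem Formulation

### A. The Designs of [1]

Consider the plant
$$x(t+1)=Ax(t)+Bu(t),\qquad y(t)=Cx(t), \tag{1}$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $y\in\mathbb R^p$. The first assumption below holds throughout. The second is used only where stated.

**Assumption 1.** $(A,C)$ is observable.

**Assumption 2.** $(A,B)$ is controllable.

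Let $\Lambda$ be a real monic polynomial of degree $n$ with all roots in the open unit disk. Let $\mathcal A$ be its companion matrix, with ones on the superdiagonal and the negated coefficients in the last row. The parameterized observer has dimension $N=n(m+p)$ and is given by
$$\zeta(t+1)=F\zeta(t)+Gu(t)+Hy(t),\qquad F=I_{m+p}\otimes\mathcal A,\quad [G\ \ H]=I_{m+p}\otimes \mathbf e_n. \tag{2}$$
For each $L$ with $\det(zI-A+LC)=\Lambda(z)$, there is a matrix $M$ such that [1, Sec. V-A]
$$MF=(A-LC)M,\qquad MG=B,\qquad MH=L. \tag{3}$$
Whenever (3) holds, the error $e=x-M\zeta$ and the matrix $A_\zeta=F+HCM$ satisfy
$$e(t+1)=(A-LC)e(t),\qquad \zeta(t+1)=A_\zeta\zeta(t)+Gu(t)+HCe(t). \tag{4}$$

The joint state $s=\operatorname{col}(x,\zeta)$ obeys $s(t+1)=\mathbf As(t)+\mathbf Bu(t)$, where
$$\mathbf A=\begin{bmatrix}A&0\\HC&F\end{bmatrix},\qquad \mathbf B=\begin{bmatrix}B\\G\end{bmatrix}.$$
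The law $u=K\zeta$ gives the closed-loop matrix $\mathbf A_K=\mathbf A+\mathbf B[0\ \ K]$.

An *experiment* is a trajectory of the joint system, determined by $s(0)$ and the input. Experiment $i$, for $i=1,\dots,k$, is recorded at the $\tau_i$ times $T_0,\dots,T_0+\tau_i-1$. Let $X,X_+,U,Y,S$ have as columns the values of $\zeta(t),\zeta(t+1),u(t),y(t),s(t)$ at these times. The matrix $S$ is used only in the analysis. By (2),
$$Z:=X_+-GU=FX+HY. \tag{5}$$
The three designs of [1, Sec. V] are as follows.

**(D1) Stabilization.** Find $\Theta$ and $V$ such that $X\Theta$ is symmetric and
$$\begin{bmatrix}X\Theta&X_+\Theta+GV\\(X_+\Theta+GV)^T&X\Theta\end{bmatrix}\succ0. \tag{6}$$
Set $K=(U\Theta+V)(X\Theta)^{-1}$.

**(D2) Deadbeat control.** Find $X^\dagger$ and $V$ such that $X_+X^\dagger+GV$ is nilpotent. Set $K=UX^\dagger+V$.

**(D3) LQR.** Let $Q\succ0$ and $R\succ0$. If (D1) is feasible, maximize $\operatorname{tr}P$ subject to $P\succeq0$ and
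$$\begin{bmatrix}Z^TPZ-X^TPX+Y^TQY&Z^TPG\\G^TPZ&R+G^TPG\end{bmatrix}\succeq0. \tag{7}$$
Set $K=-(R+G^TPG)^{-1}G^TPZX^\dagger$.

Each design requires $\operatorname{rank}X=N$, which we call the rank test.

**Theorem 1** (Theorems 7, 8 and 10 of [1]). *Suppose that $\operatorname{rank}X=N$ and $Y=\hat CX$, and let $\hat A=F+H\hat C$.*

1. *(D1) is feasible if and only if $(\hat A,G)$ is stabilizable. Its gains make $\hat A+GK$ stable.*
2. *(D2) is feasible if and only if $\hat A+GK$ is nilpotent for some $K$. Its gains have this property.*
3. *If (D1) is feasible, (D3) returns the LQR gain for $(\hat A,G,\hat C^TQ\hat C,R)$.*

The detectability required in [1] is automatic here, because $\hat A-H\hat C=F$ is stable.

### B. Problem Formulation

In [1], Theorem 1 is applied with $\hat C=CM$, on the ground that $e(t)$ is small for $t\ge T_0$. We examine this step.

Fix $n,m,p$. Call the triple $(k,\Lambda,T_0)$ *sound* if, for every observable plant and all $k$ experiments of any lengths, every gain given by (D1) makes $\mathbf A_K$ stable.

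**Problem 1.** Find all sound triples, and determine those for which (D1) can be feasible.

**Problem 2.** For the other triples, determine whether a sufficiently small observer error makes the designs correct.

Let $\nu$ be the multiplicity of zero as a root of $\Lambda$. The answers are expressed by the two integers
$$d=n-\min(T_0,\nu),\qquad \kappa=d\min(k,p). \tag{8}$$

## III. The Transient of an Experiment

Let $\ell_1,\dots,\ell_p$ be the observability indices of $(A,C)$. Their sum is $n$, and exactly $\operatorname{rank}C$ of them are nonzero. Put $r_i=n-\ell_i$, so that $\sum_i r_i=n(p-1)$.

We use the standard kernel representation [12]. There is a polynomial matrix $\Gamma=[\Gamma_u\ \ \Gamma_y]$, with row degrees $\ell_1,\dots,\ell_p$ and $\deg\det\Gamma_y=n$, such that the input-output trajectories of (1) are exactly the solutions of $\Gamma(\sigma)\operatorname{col}(u,y)=0$.

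Let $\omega(t)\in\mathbb R^{m+p}$ collect the first entries of the $m+p$ blocks of $\zeta(t)$. Equation (2) says that $\zeta(t)$ consists of $\omega(t),\dots,\omega(t+n-1)$ and that $\Lambda(\sigma)\omega=\operatorname{col}(u,y)$. We define the *transient* of the experiment as
$$\eta=\Gamma(\sigma)\omega.$$
It belongs to the $np$-dimensional space $\mathcal T$ of $\mathbb R^p$-valued sequences annihilated by $\Lambda(\sigma)$. Conversely, every sequence $\omega$ with $\Gamma(\sigma)\omega\in\mathcal T$ comes from an experiment.

Since row $i$ of $\Gamma$ has degree $\ell_i$, there is a matrix $\Phi\in\mathbb R^{n(p-1)\times N}$ such that
$$\Phi\zeta(t)=\operatorname{col}\big(\eta_i(t+a):\ 1\le i\le p,\ 0\le a<r_i\big). \tag{9}$$
Let $\mathcal X=\{\eta\in\mathcal T:\eta_i(a)=0\text{ for all }i\text{ and }a<r_i\}$. This space has dimension $n$.

**Lemma 1.**

1. *The transient depends only on $s(0)$. The linear map $\pi:s(0)\mapsto\eta$ is onto $\mathcal T$, and $\pi\mathbf A=\sigma\pi$, $\pi\mathbf B=0$. Hence $\mathcal R=\ker\pi$ has dimension $n(m+1)$.*
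2. *$\pi$ maps the states $\operatorname{col}(x,0)$ bijectively onto $\mathcal X$. The projection $s\mapsto\zeta$ maps $\mathcal R$ bijectively onto $\ker\Phi$.*
3. *Under Assumption 2, $\mathcal R$ is the reachable subspace of $(\mathbf A,\mathbf B)$.*

*Proof:* The proof is given in Appendix A. □

Consequently, for any subspace $\mathcal E\subseteq\mathcal T$, the projection of $\pi^{-1}\mathcal E$ on the $\zeta$ coordinates has dimension
$$n(m+1)+\dim\mathcal E-\dim(\mathcal E\cap\mathcal X). \tag{10}$$

We say that sequences *generate* the span of all their forward shifts. Let $h_*$ be the scalar solution of $\Lambda(\sigma)h=0$ whose first $n$ values are $0,\dots,0,1$. The map $f\mapsto f(\sigma)h_*$ identifies $\mathbb R[z]/(\Lambda)$ with the space of all scalar solutions. Therefore
$$\mathcal T_d:=\sigma^{T_0}\mathcal T=\{\eta:\Lambda_d(\sigma)\eta=0\},\qquad \Lambda_d(z)=\Lambda(z)/z^{n-d}.$$
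This space has dimension $pd$ and is generated by the $p$ sequences $\sigma^{T_0}h_*\mathbf e_i$.

The next lemma supplies all the experiments that we need. That data span the reachable subspace together with the subspace generated by the initial states is known for persistently exciting inputs [13]. Here we also need exact lengths.

**Lemma 2.** *Let Assumption 2 hold.*

1. *Let $c_1,\dots,c_k\ge0$ be integers with sum $n(m+1)$. There are monic polynomials $g_i$ of degree $c_i$, coprime with $\Lambda$, and experiments $\bar s^i$ with zero transient, such that $g_i(\sigma)\bar s^i=0$ and the vectors $\bar s^i(T_0+a)$, $0\le a<c_i$, form a basis of $\mathcal R$.*
2. *Let $\eta^1,\dots,\eta^{k'}\in\mathcal T_d$ generate $\mathcal E$, where $k'\le k$, and put $\eta^i=0$ for $i>k'$. If all $\tau_i\ge n$ and $\sum\tau_i\ge n(m+1)+k'd$, there are experiments with $\pi s^i(T_0)=\eta^i$ and $\operatorname{im}S=\pi^{-1}\mathcal E$.*

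*Proof:* The proof is given in Appendix B. □

The data matrices are linear in the initial states and inputs. Thus a lower bound on their rank that holds for one choice holds for almost all choices.

## IV. Exact Designs at the Threshold

Let $K^*$ denote the LQR gain for $(A,B,C^TQC,R)$.

**Theorem 2.** *Let $\mathcal E$ be generated by $\pi s^1(T_0),\dots,\pi s^k(T_0)$. Then*
$$\dim\mathcal E\le\kappa,\qquad \operatorname{rank}X\le n(m+1)+\dim\mathcal E. \tag{11}$$
*Suppose that $\dim\mathcal E\le n(p-1)$ and $\operatorname{rank}X=N$. Then the following hold.*

1. *There are $M$ and $L$ satisfying (3) and $\Lambda(A-LC)=0$, such that $x(t)=M\zeta(t)$ in every experiment for all $t\ge T_0$.*
2. *(D1) is feasible if and only if $(A,B)$ is stabilizable, and all its gains make $\mathbf A_K$ stable.*
3. *For $\Lambda=z^n$, (D2) is feasible if and only if (1) has a deadbeat state feedback, and all its gains make $\mathbf A_K$ nilpotent.*
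4. *If $(A,B)$ is stabilizable, (D3) returns $K^*M$.*

*Proof:* Each generator lies in $\mathcal T_d$ and contributes at most $d$ dimensions. Since $\dim\mathcal T_d=pd$, we get $\dim\mathcal E\le\kappa$. By Lemma 1, the space $\mathcal V=\pi^{-1}\mathcal E$ is $\mathbf A$-invariant, contains $\operatorname{im}\mathbf B$, and has dimension $n(m+1)+\dim\mathcal E$. It contains $s^i(t)$ for all $t\ge T_0$. This proves (11).

Under the additional hypotheses, $\dim\mathcal V\le N$ and $\mathcal V$ projects onto $\mathbb R^N$. Hence
$$\mathcal V=\{\operatorname{col}(M\zeta,\zeta):\zeta\in\mathbb R^N\}$$
for some $M$. The inclusion $\operatorname{im}\mathbf B\subseteq\mathcal V$ gives $MG=B$, and invariance gives $AM=M(F+HCM)$. With $L=MH$, these are the identities (3).

Next, $[I\ \ {-M}]\mathbf A=(A-LC)[I\ \ {-M}]$. Since $\pi\Lambda(\mathbf A)=\Lambda(\sigma)\pi=0$, the image of $\Lambda(\mathbf A)$ lies in $\mathcal V$. Hence $\Lambda(A-LC)[I\ \ {-M}]=0$, which completes 1).

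Theorem 1 now applies with $\hat C=CM$ and $\hat A=A_\zeta$. By (4), the eigenvalues of $\mathbf A_K$ are those of $A_\zeta+GK$ and those of $A-LC$. The latter are roots of $\Lambda$. This proves the assertions about the gains in 2) and 3). It also proves the "only if" parts, since an uncontrollable eigenvalue of $(A,B)$ is an eigenvalue of every $\mathbf A_K$.

For the "if" parts, take $K=K_0M$, where $A+BK_0$ is stable or nilpotent, respectively. Then $M(A_\zeta+GK)=(A+BK_0)M$, and $A_\zeta+GK$ agrees with $F$ on $\ker M$. Thus each of its eigenvalues belongs to $A+BK_0$ or to $F$.

Finally, as in [1, Sec. V-D], the identities $MA_\zeta=AM$ and $MG=B$ carry the positive semidefinite Riccati solution $P^*$ of the plant to the solution $M^TP^*M$ for the ancillary system. By stabilizability and detectability, this is the only positive semidefinite solution. Its gain is $K^*M$. □

**Remark 1.** For $k=p-1$, the only hypothesis left is the rank test, which is checked on the data. The error of an observer fixed in advance may be arbitrarily large. The experiments select another observer gain, whose error is zero on all of them.

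**Remark 2.** The filters must not all start at zero. Suppose that $k\le p-1$, all $\zeta^i(0)=0$, and $\operatorname{rank}X=N$. Applying Theorem 2 to the same experiments recorded from time zero gives $x^i(0)=M\zeta^i(0)=0$. Then $\mathcal E=0$, and (11) gives $\operatorname{rank}X\le n(m+1)<N$, a contradiction.

The equality $\kappa=n(p-1)$ occurs in exactly two cases. We now decide whether the rank test can be passed in each.

**Theorem 3.** *Let Assumption 2 hold, and let all $\tau_i\ge n$ and $\sum\tau_i\ge N$.*

1. *If $k=p-1$ and $d=n$, then $\operatorname{rank}X=N$ for almost all joint initial states and inputs.*
2. *If $k\ge p$ and $n-d=n/p$, the same holds when all $\ell_i=n/p$. For other plants, $\operatorname{rank}X<N$ always.*

*Proof:* For 1), put $b_i=\ell_1+\dots+\ell_{i-1}$ and
$$\mathcal E_*=\Big\{\eta\in\mathcal T:\ \sum_{i=1}^p\sigma^{b_i}\eta_i=0\Big\}. \tag{12}$$
Since $b_1=0$, the components $\eta_2,\dots,\eta_p$ are free and determine $\eta_1$. So $\mathcal E_*$ has dimension $n(p-1)$ and has $p-1$ generators.

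If $\eta\in\mathcal X$ and $\eta_i\ne0$, the first nonzero value of $\sigma^{b_i}\eta_i$ occurs in the interval $[n-b_i-\ell_i,\ n-b_i-1]$. These intervals are disjoint, so the earliest such value cannot cancel in (12). Hence $\mathcal E_*\cap\mathcal X=0$, and 1) follows from Lemma 2 and (10).

For 2), we always have $\operatorname{im}S\subseteq\pi^{-1}\mathcal T_d$, with equality for almost all experiments by Lemma 2. By (10), the projection of this space has dimension $n(m+1)+\sum_i\min(d,r_i)$. This equals $N$ if and only if all $\ell_i\ge n-d$. Since $\sum\ell_i=n$, that means all $\ell_i=n/p$. □

The last dimension count also shows that, for any triple, the rank test can be passed only if $\min_i\ell_i\ge n-d$.

## V. Failure above the Threshold

We now let $\kappa>n(p-1)$, which forces $k\ge p$.

### A. Long Experiments

**Theorem 4.** *Let Assumption 2 hold and $k\ge p$. Suppose that $d=n$ or $\min_i\ell_i>n-d$. Let all $\tau_i\ge n$ and $\sum\tau_i\ge n(m+1)+pd$. Then, for almost all joint initial states and inputs:*

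1. *$\operatorname{rank}X=N$, and (D1) has a solution with $K=0$;*
2. *the only feasible point of (D3) is $P=0$, and (D3) returns $K=0$.*

*If $\operatorname{rank}C=p$ and $T_0\ge n(m+1)$, the same holds with all $\zeta^i(0)=0$, for almost all $x^i(0)$ and inputs.*

*Proof:* By Lemma 2, $\operatorname{im}S=\pi^{-1}\mathcal T_d$ for almost all experiments. We claim that then
$$\operatorname{im}\begin{bmatrix}X\\Y\end{bmatrix}=\mathbb R^N\times\operatorname{im}C. \tag{13}$$
If $d=n$, this is clear, because $S$ has full row rank.

Otherwise all $r_i<d$. Let row $i$ of $J$ be the coefficient of $z^{\ell_i}$ in row $i$ of $\Gamma_y$. Since $\deg\det\Gamma_y=n$, the matrix $J$ is invertible. The zero-input experiment from $\operatorname{col}(x,0)$ has $\omega(t)=0$ for $t<n$ and $\omega(n)=\operatorname{col}(0,Cx)$. Its transient therefore satisfies $\eta_i(r_i)=(JCx)_i$.

Given $\zeta$ and $y$, let $\eta'=\pi\operatorname{col}(0,\zeta)$. As $r_i<d$, we can choose $\eta''\in\mathcal T_d$ with
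$$\eta''_i(a)=\eta'_i(a)\quad(a<r_i),\qquad \eta''_i(r_i)=\eta'_i(r_i)+(Jy)_i.$$
By Lemma 1, $\eta''-\eta'=\pi\operatorname{col}(x,0)$ for some $x$. Then $Cx=y$ and $\operatorname{col}(x,\zeta)\in\operatorname{im}S$. This proves (13).

By (13), there is a matrix $W$ with $XW=I$ and $YW=0$, so that $ZW=F$. Choose $P_0\succ0$ with $P_0\succ FP_0F^T$. Then $\Theta=WP_0$ and $V=-U\Theta$ satisfy (6) and give $K=0$.

If $P$ is feasible in (D3), multiplying the upper left block of (7) by $W^T$ and $W$ gives $P\preceq F^TPF$. Hence
$$0\preceq P\preceq(F^T)^tPF^t\to0.$$
So $P=0$, which is indeed feasible, and $K=0$ for every choice of $X^\dagger$.

For the last assertion, $\operatorname{rank}C=p$ gives $r_i\le n-1$, so $h_*\mathbf e_i\in\mathcal X$. Choose $x^i$ with $\pi\operatorname{col}(x^i,0)=h_*\mathbf e_i$ for $i\le p$, and $x^i=0$ for $i>p$. Apply Lemma 2 with $\eta^i=\sigma^{T_0}h_*\mathbf e_i$, $i\le p$. The resulting states $s^i(T_0)$ differ from $\mathbf A^{T_0}\operatorname{col}(x^i,0)$ by elements of $\mathcal R$. Since $T_0\ge\dim\mathcal R$, they can be reached from $\operatorname{col}(x^i,0)$. Thus $S$ attains its maximal rank within this smaller family of experiments too. □

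**Remark 3.** The right side of (13) does not involve $A$, $B$ or $T_0$. If $\Lambda(0)\ne0$, the exact solution of (D3) therefore leaves an unstable plant in open loop after every finite wait. For $p=1$, a numerical tolerance may hide this effect. For $p\ge2$, the rows of $\Phi X$ consist of samples of the transient, so rounding the transient to zero also destroys the rank.

### B. Experiments of Minimal Length

In Theorem 4, no ancillary system fits the data exactly, and the user could detect this. When $X$ is square and invertible, the matrix $\hat A=ZX^{-1}$ always fits. The next result shows that a worse failure is then possible.

**Theorem 5.** *Let Assumption 2 hold, $\operatorname{rank}C\ge2$, $\kappa>n(p-1)$ and $\min_i\ell_i\ge n-d$. Let all $\tau_i\ge n$ and $\sum\tau_i=N$. Consider experiments with inputs $u^i$ and initial states*
$$s^i(0)=\bar s^i(0)+\varepsilon\delta^i,\qquad \bar s^i(0)\in\mathcal R,\quad \delta^i\in\mathbb R^{n+N}.$$
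*For every $\gamma>0$, there is a nonempty open set $\mathcal O$ of parameters $(\bar s^i(0),\delta^i,u^i)_{i\le k}$ such that, for every $\varepsilon\in(0,1]$ and almost every point of $\mathcal O$:*

1. *$X$ is invertible and (D1) is feasible;*
2. *every $K$ that makes $\hat A+GK$ stable gives $\rho(\mathbf A_K)>\gamma$.*

*In particular, 2) holds for every gain given by (D1), (D2) or (D3).*

*Proof:* The proof is given in Appendix C. □

The proof rests on the identity
$$\operatorname{tr}\mathbf A_K=\operatorname{tr}\mathbf A+\operatorname{tr}(\hat A+GK)-\operatorname{tr}\hat A.$$
If $\hat A+GK$ is stable, it gives
$$(n+N)\,\rho(\mathbf A_K)\ \ge\ |\operatorname{tr}\hat A|-|\operatorname{tr}\mathbf A|-N. \tag{14}$$
As $\varepsilon\to0$, the trace of $\hat A$ has a limit that depends on the direction of the transient, and this limit can be arbitrarily large. The mechanism resembles that of spurious poles in Padé approximation.

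**Remark 4.** For every $M$ satisfying (3), the error $e$ vanishes on the reachable subspace $\mathcal R$. It is thus proportional to $\varepsilon$ at all times, while $\mathcal O$ does not depend on $\varepsilon$. So the answer to Problem 2 is negative.

Treating the error as a bounded disturbance, as in [14], does not help on these data. Any disturbance set containing zero and the true residual admits both $\hat A$ and $A_\zeta$. For $\gamma\ge1$, by (4), no gain stabilizes both.

The set $\mathcal O$ may depend on $T_0$. In the following example, the same two experiments fail after arbitrarily long waits.

**Example 1.** Take the stable plant
$$x_1(t+1)=x_2(t),\qquad x_2(t+1)=u(t),\qquad y=x,$$
and $\Lambda(z)=z^2-\tfrac14$. Write $\omega=\operatorname{col}(\omega_0,\omega_1,\omega_2)$. Then $\eta_1=\sigma\omega_1-\omega_2$ and $\eta_2=\sigma\omega_2-\omega_0$, so an experiment is specified by $\omega_1$ and $\eta\in\mathcal T$.

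Let $a$ be the periodic repetition of $(0,1,0,\tfrac14)$. Let $h(0)=1$, $h(1)=30$ and $h(t+2)=h(t)/4$. Use the experiments
$$(\omega_1,\eta_1,\eta_2)=(a,0,h),\quad \tau_1=5,\qquad\text{and}\qquad(\omega_1,\eta_1,\eta_2)=(0,2^{-t},0),\quad\tau_2=1.$$

Let $T_0$ be any multiple of 4, and put $c=(\tfrac14-900)\,2^{-T_0}$. Then $h(t+1)=30h(t)+ca(t)$ for $T_0\le t\le T_0+4$. Use the coordinates
$$\xi(t)=\operatorname{col}\big(\omega_1(t),\omega_2(t),\omega_0(t),\omega_0(t+1),\eta_1(t),\eta_2(t)\big)$$
for $\zeta(t)$. Writing $\xi^+$ for $\xi(t+1)$, all six recorded samples satisfy
$$\begin{aligned}
\xi_1^+&=\xi_2+\xi_5,&\quad \xi_2^+&=\xi_3+\xi_6,&\quad \xi_3^+&=\xi_4,\\
\xi_4^+&=\tfrac14\xi_3+u,& \xi_5^+&=\tfrac12\xi_5,& \xi_6^+&=30\xi_6+c\,\xi_1.
\end{aligned}\tag{15}$$

The matrix $X$ is invertible. Indeed, only the second experiment has $\xi_5\ne0$. Row operations reduce the other coordinates of the first experiment to $\operatorname{col}(a(t),\dots,a(t+3),h(t))$. The four shifts of $a$ are independent, and the fifth column minus the first is a nonzero multiple of $\mathbf e_5$.

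Hence (15) is the fitted model. It is stabilizable, since $\xi_5$ decays and the chain $u\to\xi_4\to\xi_3\to\xi_2\to\xi_1\to\xi_6$ is controllable. So (D1) is feasible. However, $\operatorname{tr}\hat A=30.5$ and $\operatorname{tr}\mathbf A=0$. By (14), every gain from (D1) or (D3) gives
$$\rho(\mathbf A_K)\ge 24.5/8>3,$$
although the observer error is $O(2^{-T_0})$ and the periodic excitation does not decay.

### C. The Threshold

We can now solve Problem 1.

**Theorem 6.** *The triple $(k,\Lambda,T_0)$ is sound if and only if*
$$d\min(k,p)\le n(p-1).$$
*If the inequality is strict, none of the three designs is ever feasible. If equality holds, (D1) is feasible for some plants and experiments.*

*Proof:* If part: Feasibility implies $\operatorname{rank}X=N$. By (11), this is impossible under strict inequality. Under equality, Theorem 2 gives soundness, and Theorems 2 and 3 together give feasibility.

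Only if part: Let $\kappa>n(p-1)$. If $d=n$ or $p=1$, apply Theorem 4 to an unstable plant that is controllable and observable.

Otherwise $p\ge2$ and $1\le n-d<n/p$. A generic plant is controllable and observable, with all $\ell_i\ge\lfloor n/p\rfloor\ge n-d$. In particular, $\operatorname{rank}C=p$. Apply Theorem 5 with $p$ experiments and $\gamma=1$, and repeat one experiment $k-p$ more times. Repetition does not change the fitted model, so Theorem 1 still applies. □

Table I lists the two most common choices of $\Lambda$. For $p=1$, a triple is sound exactly when $\Lambda=z^n$ and $T_0\ge n$.

**Table I. Outcome of the designs of [1] for $p\ge2$**

| Outcome | $\Lambda(0)\ne0$, any $T_0$ | $\Lambda=z^n$, $k\ge p$ |
|---|---|---|
| Rank test always fails | $k\le p-2$ | $T_0>n/p$ |
| Exact whenever the rank test is passed | $k=p-1$ | $T_0=n/p$ |
| Not sound | $k\ge p$ | $T_0<n/p$ |

## VI. How to Remove the Waiting Time

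Theorem 2 restricts only the dimension of $\mathcal E$. This suggests forming the data in two steps, with $T_0=0$.

First, for each measured record $w=\operatorname{col}(u,y)$, set $\omega=w$. That is, form $\zeta(t)$ from $w(t),\dots,w(t+n-1)$, and use $\Lambda(\sigma)w$ as the input and output. Since $\Gamma(\sigma)w=0$, this is an experiment with zero transient, whatever the initial state of the plant. A record of $T$ samples gives $T-n$ columns.

Second, choose $v^1,\dots,v^{p-1}\in\mathbb R^N$ and add $n$ columns from each of the experiments
$$x=0,\qquad u=0,\qquad y=0,\qquad \zeta(t)=F^tv^j.$$
These are simulated without access to the plant. They play a role similar to that of the artificial system in [8].

**Theorem 7.** *Form the data in this way from any number of records.*

1. *If $\operatorname{rank}X=N$, conclusions 1)–4) of Theorem 2 hold.*
2. *Let Assumption 2 hold. If the measured columns of $X$ have rank $n(m+1)$, then $\operatorname{rank}X=N$ for almost all $v^1,\dots,v^{p-1}$. One record of $n(m+2)$ samples gives this rank for almost every initial state and input.*

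*Proof:* Only $p-1$ experiments can have nonzero transients, so $\dim\mathcal E\le n(p-1)$. This proves 1).

For 2), Lemma 1 shows that the measured columns of $S$ span $\mathcal R$. Let $\eta^1,\dots,\eta^{p-1}$ generate the space $\mathcal E_*$ in (12). By controllability, $\mathcal R$ projects onto the $x$ coordinates. Hence each $\eta^j$ has a preimage under $\pi$ of the form $\operatorname{col}(0,v^j)$. For this choice, $\operatorname{im}S=\pi^{-1}\mathcal E_*$, and (10) gives $\operatorname{rank}X=N$. The same then holds for almost all $v^j$.

Finally, Lemma 2 with $k=1$ gives an experiment with zero transient whose first $n(m+1)$ states are independent. By Lemma 1, so are their $\zeta$ components. Its signal $\omega$ satisfies $\Gamma(\sigma)\omega=0$, so it is itself a possible record with the required rank. Hence almost every record has that rank. □

**Remark 5.** For controllable plants, this replaces the $kT_0+n(m+p)$ or more measured samples of [1] by $n(m+2)$, independently of $p$. The designs (D1)–(D3) and the controller (2) are unchanged.

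## VII. Conclusion and Future Work

We have determined how far the observer-based designs of [1] can be trusted with noise-free data. They are both usable and sound only when $d\min(k,p)=n(p-1)$, and there they are exact. Above this threshold they can return the zero gain, or only destabilizing gains, even when the observer error is arbitrarily small. Simulated experiments restore exactness without waiting.

Our negative results concern exact solutions of (D1)–(D3) and, in Theorem 5, all designs that stabilize the exactly fitting model. They do not cover regularized designs, or least-squares fits to long experiments. It remains to find the experiment length at which waiting becomes reliable for those methods, and to choose the simulated experiments so as to minimize the sensitivity to noise.

## Appendix

### A. Proof of Lemma 1

1\) If $s(0)=0$, extend all signals of the experiment by zero to negative times. The extended transient satisfies $\Lambda(\sigma)\eta=0$ at all times and vanishes in the far past, so it is zero. By linearity, $\eta$ depends only on $s(0)$. Time invariance then gives $\pi(\mathbf As+\mathbf Bu)=\sigma\pi s$.

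Given $\eta\in\mathcal T$, solve the recursion $(\det\Gamma_y)(\sigma)v=\eta$ and put $\omega=\operatorname{col}(0,(\operatorname{adj}\Gamma_y)(\sigma)v)$. Then $\Gamma(\sigma)\omega=\eta$. Hence $\pi$ is onto, and $\dim\mathcal R=n+N-np=n(m+1)$.

2\) By (9), $\pi\operatorname{col}(x,0)\in\mathcal X$. Suppose that this transient is zero, and apply the zero input. Write $\omega=\operatorname{col}(\omega_u,\omega_y)$. Then $\omega_u=0$, so $\Gamma_y(\sigma)\omega_y=0$ and $(\det\Gamma_y)(\sigma)\omega_y=0$. The first $n$ values of $\omega_y$ vanish, so $\omega_y=0$ and $y=0$. Observability gives $x=0$. As $\dim\mathcal X=n$, the first assertion follows.

It also follows that $s\mapsto\zeta$ is injective on $\mathcal R$. Its image lies in $\ker\Phi$. Since $\pi$ is onto and $r_i\le n$, the matrix $\Phi$ has full row rank. Thus $\dim\ker\Phi=n(m+1)$, which proves the second assertion.

3\) By 1), the reachable subspace lies in $\mathcal R$. Conversely, let $s(0)\in\mathcal R$. Then $\omega$ is itself an input-output trajectory of (1). By controllability, it extends to negative times as such a trajectory that vanishes in the far past.

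The extension defines an experiment that starts at rest and has the same $\zeta,u,y$ for $t\ge0$. By observability, its state at time zero is $s(0)$. □

### B. Proof of Lemma 2

By Lemma 1, we can choose $\mathbf K$ so that $\mathbf A_0=\mathbf A+\mathbf B\mathbf K$ has distinct nonzero real eigenvalues on $\mathcal R$, none a root of $\Lambda$. Every trajectory of $\mathbf A_0$ is an experiment, and $\pi\mathbf A_0=\sigma\pi$.

1\) Partition these eigenvalues into groups of sizes $c_i$. Let $g_i$ have the $i$th group as its roots, and let $\bar s^i(0)$ be the sum of the corresponding eigenvectors. The Vandermonde determinant gives the basis property.

2\) The matrix $\Lambda(\mathbf A_0)$ maps into $\mathcal R$ and is invertible on $\mathcal R$. Its kernel is therefore an invariant complement of $\mathcal R$, which $\pi$ maps isomorphically onto $\mathcal T$. Choose trajectories $\tilde s^i$ of $\mathbf A_0$ in this kernel with $\pi\tilde s^i(T_0)=\eta^i$.

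Apply 1) with $c_i\le\tau_i-d$ for $i\le k'$ and $c_i\le\tau_i$ otherwise, as the hypothesis on the lengths permits. Put $s^i=\bar s^i+\tilde s^i$.

The vector $s^i(T_0)$ is annihilated by $(g_i\Lambda_d)(\mathbf A_0)$ if $i\le k'$, and by $g_i(\mathbf A_0)$ otherwise. These polynomials have degree at most $\tau_i$, so the recorded states span an $\mathbf A_0$-invariant subspace. By coprimeness, this subspace contains $\bar s^i(T_0)$ and $\tilde s^i(T_0)$ separately. Hence it equals $\pi^{-1}\mathcal E$. □

### C. Proof of Theorem 5

We first treat a scalar problem. For a sequence $h$, define the $r\times r$ Hankel matrices
$$\mathcal H=[h(a+b)]_{a,b=0}^{r-1},\qquad \mathcal H_+=[h(a+b+1)]_{a,b=0}^{r-1}.$$

**Lemma 3.** *If $1\le r\le d$, then $\mathcal H$ is invertible for almost every solution of $\Lambda_d(\sigma)h=0$. If $1\le r<d$, then $\operatorname{tr}(\mathcal H_+\mathcal H^{-1})$ is unbounded on these solutions.*

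*Proof:* Taking $h(0)=\dots=h(r-2)=0$ and $h(r-1)=1$ makes $\mathcal H$ invertible. This proves the first assertion.

For the second, choose a real $\alpha$ with $\Lambda_d(\alpha)\ne0$, and put $\tilde h(t)=((\sigma-\alpha)^th)(0)$. This is a bijection onto the solutions of $\Lambda_d(\sigma+\alpha)\tilde h=0$. The change of basis from $z^a$ to $(z-\alpha)^a$ is a congruence that carries $\mathcal H$ and $\mathcal H_+-\alpha\mathcal H$ to the two Hankel matrices of $\tilde h$. The trace thus changes only by $r\alpha$. We may therefore assume $\Lambda_d(0)\ne0$, so that any $d$ consecutive values of $h$ can be prescribed.

The matrix $\mathcal H_+\mathcal H^{-1}$ is a companion matrix. By Cramer's rule, its trace is $\det\mathcal H'/\det\mathcal H$, where $\mathcal H'$ is $\mathcal H$ with the last row replaced by $(h(r),\dots,h(2r-1))$. Choose
$$h(r-1)=\dots=h(2r-2)=0,\qquad h(2r-1)=1,$$
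and, if $r\ge2$, also $h(r-2)\ne0$. The last condition can be prescribed when $d\ge r+2$. It is automatic when $d=r+1$, because a nonzero solution cannot have $d$ consecutive zeros.

For this $h$, the last row of $\mathcal H$ is zero. On the other hand, $\det\mathcal H'=1$ if $r=1$, and $\det\mathcal H'=\pm h(r-2)^{r-1}\ne0$ if $r\ge2$. So the trace is unbounded near $h$. □

*Step 1: The limit $\varepsilon\to0$.* Write $X=X_0+\varepsilon X_1$ and $Z=Z_0+\varepsilon Z_1$. Here $X_0,Z_0$ come from $(\bar s^i(0),u^i)$, and $X_1,Z_1$ come from $\delta^i$ with zero input. Lemma 1 gives $\Phi G=0$, $\Phi X_0=0$ and $\Phi Z_0=0$.

Choose $\Psi$ so that $\operatorname{col}(\Psi,\Phi)$ is invertible. Multiplying $X$ and $Z$ on the left by $\operatorname{col}(\Psi,\varepsilon^{-1}\Phi)$ gives
$$\operatorname{tr}\hat A=\operatorname{tr}\left(\begin{bmatrix}\Psi Z_0+\varepsilon\Psi Z_1\\ \Phi Z_1\end{bmatrix}\begin{bmatrix}\Psi X_0+\varepsilon\Psi X_1\\ \Phi X_1\end{bmatrix}^{-1}\right). \tag{16}$$
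The right side is continuous in $\varepsilon$ and the parameters wherever the inverse exists, including at $\varepsilon=0$.

*Step 2: The limit is unbounded.* Take the experiments $\bar s^i$ of Lemma 2, with $c_i=\tau_i-r_i$ for $i\le p$ and $c_i=\tau_i$ for $i>p$. These integers sum to $N-n(p-1)=n(m+1)$.

The columns of experiment $i$ correspond to the shifts $\sigma^a$, $a<\tau_i$. Replace them by the combinations $\sigma^a$, $a<c_i$, and, for $i\le p$, $\sigma^ag_i(\sigma)$, $a<r_i$. Place all columns of the second kind last. This invertible column operation leaves (16) unchanged.

Since $g_i(\sigma)\bar s^i=0$, the two matrices in (16) become block lower triangular at $\varepsilon=0$. Their upper left blocks do not depend on the $\delta^i$. The one coming from $X_0$ is invertible by Lemmas 1 and 2.

The operator $g_i(\sigma)$ is invertible on $\mathcal T_d$. For arbitrary scalar solutions $h_1,\dots,h_p$ of $\Lambda_d(\sigma)h=0$, we can therefore choose $\delta^i$ such that
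$$g_i(\sigma)\sigma^{T_0}\pi\delta^i=h_i\mathbf e_i,\qquad i\le p.$$
By (9), the lower right blocks are then block diagonal. Their $i$th blocks are the Hankel matrices $\mathcal H_+$ and $\mathcal H$ of $h_i$, of size $r_i$.

The hypotheses $\operatorname{rank}C\ge2$ and $\ell_i\ge n-d$ give $1\le r_i\le d$. Moreover, $\sum r_i=n(p-1)<pd$, so some $r_i<d$. By Lemma 3, the value of (16) at $\varepsilon=0$ can be made arbitrarily large in absolute value.

By continuity and (14), there are an open set $\mathcal O$ and $\varepsilon_0>0$ such that $X$ is invertible and 2) holds on $\mathcal O$ for all $0<\varepsilon\le\varepsilon_0$. Rescaling the $\delta^i$ makes $\varepsilon_0=1$.

*Step 3: Feasibility.* For fixed $\varepsilon>0$, the parameters map linearly onto all initial states and inputs. By Theorem 1, it suffices to show that, for almost all experiments with $X$ invertible, every uncontrollable eigenvalue of $(\hat A,G)$ is a root of $\Lambda$.

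Suppose instead that $w\hat A=\mu w$ and $wG=0$, where $w\ne0$ is a complex row and $\Lambda(\mu)\ne0$. Then
$$w(X_+-\mu X)=0. \tag{17}$$

Assume first that $w$ vanishes on $\ker\Phi$. By (9), $\Lambda(\sigma)$ annihilates $w\zeta^i$. By (17) and $\tau_i\ge n$, the sequence $(\sigma-\mu)w\zeta^i$ then vanishes for all $t\ge T_0$. Since $z-\mu$ and $\Lambda$ are coprime, so does $w\zeta^i$. Thus $wX=0$, a contradiction.

Now fix $\mu$ and a row $w$ that does not vanish on $\ker\Phi$. We claim that the $N$ equations (17) are linearly independent in the initial states and inputs. Different experiments have separate parameters, so a dependence would give a nonzero polynomial $f$ with $(f(\sigma)w\zeta)(0)=0$ in every experiment. By time invariance, $f(\sigma)$ would annihilate $w\zeta$ along every trajectory starting from rest, extended by zero to the past. Such a sequence must be zero. By Lemma 1, $w$ would then vanish on $\ker\Phi$. This proves the claim.

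Let $D$ be the number of scalar initial values and inputs, and regard them as complex variables. For each pair $(\mu,w)$ as above, the solutions of (17) form a space of dimension $D-N$. The pairs with $wG=0$, taken up to scaling of $w$, form a family of dimension $N-m$. The union of the solution spaces is therefore a constructible set of dimension at most $D-m<D$. It lies in a proper algebraic subset of $\mathbb C^D$, so its real points have measure zero. □
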